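# A sharp stability threshold for bound-constrained least-squares deblurring of randomly saturated images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the bounds on the pixel values alone restore the frequencies that a blur removes. Let a periodic convolution with a summable kernel, in any dimension, annihilate a fraction ζ of the frequencies. Let the pixels of the true image be, independently, black with probability p and white with probability p. If p > ζ, bound-constrained least squares is stable without regularization: its mean-square error is at most a power of the noise level η plus a term exponentially small in the side of the image, with constants independent of the image size. If p < ζ and the other pixels stay away from the bounds, the worst-case error on large images does not tend to zero with η. For normalized blurs of finite support, any positive density of random black pixels gives mean-square error O(η²), up to powers of log(1/η), on large images. In contrast, for out-of-focus blur, Gaussian noise and a positive fraction of independent uniform gray values, every linear filter followed by projection has mean-square error at least of order η.

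**Keywords:** Bound-constrained least squares; Image deblurring; Phase transition; Super-resolution; Dual certificates

## 1. Introduction

We study the bound-constrained problem

$$
\min_{0\le x\le 1} q(x),\qquad q(x)=\tfrac12\|Ax-b\|^2+\tfrac12\lambda^2\|Bx\|^2. \tag{1}
$$

Here $\|\cdot\|$ is the Euclidean norm, $A$ is a blur acting on images with $n$ pixels, $B$ is a regularization matrix, and $b=Ax^\circ+\eta r$ is a noisy observation of the true image $x^\circ$. A pixel of $x^\circ$ is *black* if its value is 0, *white* if it is 1, and *saturated* in either case. We allow $A$ to be singular and $\lambda$ to be zero.

A common shortcut is to ignore the bounds and project the result onto them. Morini, Porcelli and Chan [1] developed a reduced Newton method for (1) and compared it with this shortcut for out-of-focus blur. Keeping the bounds gained from about 0.5 dB to more than 4 dB, and the gain was largest for the image with the most saturated pixels; see also [2]. These experiments raise a question about the problem itself. The blur destroys some frequencies, and the solver is not told which pixels are saturated. How many saturated pixels are needed to restore those frequencies, and does the restoration survive noise when the image is large?

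The benefit of positivity for nearly black objects was analyzed by Donoho, Johnstone, Hoch and Stern [3]. Stability estimates for sparse sources are given in [4–6]. In [4,5] they deteriorate exponentially with the size of the worst cluster of sources, so they are not uniform in $n$ for a random scene of fixed density. The closest result to ours is the hypercube threshold of Donoho and Tanner [7], recalled in Section 2. It concerns exact data and matrices in general position. Noisy versions are known for Gaussian matrices [8]. The Fourier sampling arguments of [9] lose a factor $\log n$ in the density, so they do not apply when a fixed fraction of the frequencies is lost.

Here the blur is a fixed periodic convolution with a summable kernel. Let $\zeta$ be the measure of the zero set of its transfer function. Suppose that the pixels are independently black with probability $p_0$ and white with probability $p_1$. We prove three results for large images.

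1. If $\min(p_0,p_1)>\zeta$, then (1) with $|\lambda|\|B\|\le\eta$ is stable under arbitrary noise of root-mean-square size $\eta$, with constants independent of $n$. The error is $O(\eta)$ outside an arbitrarily small expected fraction of the pixels (Theorem 4.1). We also give sufficient conditions for images with no white pixels.
2. If $\max(p_0,p_1)<\zeta$ and the gray values stay away from the bounds, the worst-case error for $\lambda=0$ is bounded below independently of $\eta$ (Theorem 5.1). Thus for $p_0=p_1$ the threshold is exactly $\zeta$, whatever the shape of the zero set.
3. If the kernel has finite support and sum one, any $p_0>0$ gives mean-square error $O(\eta^2)$ up to powers of $\log(1/\eta)$ (Theorem 6.1). For out-of-focus blur, Gaussian noise and a positive fraction of independent uniform gray values, no projected linear filter does better than order $\eta$ (Theorem 6.2).

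The main step amplifies a probability. A counting argument shows that a given pixel has a dual certificate with probability bounded away from zero. Concentration of measure then shows that most saturation patterns agree with a certified one, except near the pixel and on a sparse family of cubic shells around it. We erase these places by multiplying the certificate by trigonometric polynomials of small total bandwidth. Products of low-frequency polynomials are used as certificates in [5]. The plan of combining symmetry with a threshold phenomenon is inspired by the work on erasure codes in [10].

Section 2 describes the model. The certificates are constructed in Section 3, and stability is proved in Section 4. Section 5 shows that the threshold is sharp. Section 6 treats blurs of finite support and the projection method, and Section 7 concludes.

## 2. The model and the face-counting threshold

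Images are real vectors indexed by $\Lambda=(\mathbb Z/N\mathbb Z)^d$, and $n=N^d$. We represent $j\in\Lambda$ by coordinates in $(-N/2,N/2]$ and write $|j|$ for its maximum norm. Fix a real kernel $a\in\ell^1(\mathbb Z^d)$ and set

$$
(Ax)_j=\sum_k a_kx_{j-k},\qquad \hat a(\xi)=\sum_k a_ke^{-2\pi \mathrm i k\cdot\xi},\quad \xi\in\mathbb T^d=\mathbb R^d/\mathbb Z^d .
$$

The eigenvalues of $A$ are the values of the continuous function $\hat a$ on $\Gamma=N^{-1}\mathbb Z^d/\mathbb Z^d$. Let

$$
Z=\{\xi:\hat a(\xi)=0\},\qquad \zeta=\operatorname{meas}Z .
$$

The set $Z$ is compact and symmetric about the origin.

The *pattern* $s$ of $x^\circ\in[0,1]^\Lambda$ has $s_j=1$ at black pixels, $s_j=-1$ at white pixels, and $s_j=0$ elsewhere. In Sections 3–5 we assume:

**(S)** The $s_j$ are independent, with $\Pr(s_j=1)=p_0$ and $\Pr(s_j=-1)=p_1$.

The gray values are arbitrary and may depend on $s$. If $x$ is feasible for (1), the error $h=x-x^\circ$ satisfies $\|h\|_\infty\le1$ and lies in the cone

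$$
\mathcal K(s)=\{h: s_jh_j\ge0\text{ for all }j\}.
$$

We measure stability by

$$
\omega(\eta)=\max\left\{\frac{\|x-x^\circ\|}{\sqrt n}:\ 0\le x\le1,\ \|A(x-x^\circ)\|\le\eta\sqrt n\right\}.
$$

The first lemma identifies $\omega$ with the worst-case error of (1), up to a constant factor in $\eta$.

**Lemma 2.1.** *Let $\|r\|\le\sqrt n$ and $|\lambda|\|B\|\le\eta$. Every solution $x^*$ of (1) satisfies*

$$
\|A(x^*-x^\circ)\|\le3\eta\sqrt n,\qquad \|x^*-x^\circ\|\le\omega(3\eta)\sqrt n .
$$

*Conversely, for $\lambda=0$ and $\eta>0$ there is an $r$ with $\|r\|\le\sqrt n$ for which (1) has a solution at distance $\omega(\eta)\sqrt n$ from $x^\circ$.*

**Proof.** From $q(x^*)\le q(x^\circ)$ we get $\|Ax^*-b\|^2\le2\eta^2n$, and the triangle inequality gives the first claim. For the second, let $x$ attain $\omega(\eta)$ and take $b=Ax$. □

Periodicity is a convenience. Zero boundary conditions, or the Neumann conditions used in [1], change $(Ah)_j$ by at most $2\|h\|_\infty\sum|a_k|$, where the sum runs over those $k$ for which $j-k$ leaves the image. This shifts the argument of $\omega$ by $o(1)$ as $N\to\infty$. Our bounds on $\omega$ therefore carry over, up to constants, for fixed $\eta>0$ and $N\to\infty$.

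We now recall the result of [7]. Suppose that the null space of a matrix has dimension $\zeta n$ and is in general position, meaning that none of its nonzero vectors has $\zeta n$ zero entries. Suppose that $2pn$ entries of $x^\circ$ are set to 0 or 1 by fair coins. Then $x^\circ$ is determined by its exact measurements and the bounds with probability tending to one if $p>\zeta$, and to zero if $p<\zeta$.

This statement gives no bound on noise amplification. Moreover, its hypothesis fails for ordinary two-dimensional blurs. If $\hat a$ vanishes on a strip $f\le|\xi_1|\le 1/2$, then $A$ has null vectors supported on a single row of the image. We shall see that the same threshold nevertheless governs stable recovery.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $a$, $d$ and the parameters of the random model.

## 3. Construction of dual certificates

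For a symmetric set $\Omega\subset\mathbb T^d$, let $U(\Omega)$ be the space of real images whose discrete Fourier transform is supported in $\Omega\cap\Gamma$. The entrywise product of elements of $U(\Omega)$ and $U(\Omega')$ lies in $U(\Omega+\Omega')$. We write $Q(t)$ for the image of $[-t,t]^d$ in $\mathbb T^d$.

Call a vector $w$ *admissible at $j$* if $w_j=s_j|w_j|$. If $w$ is admissible at every $j\ne0$, then

$$
w_0h_0\le w^Th\qquad\text{for all }h\in\mathcal K(s). \tag{2}
$$

When the spectrum of $w$ stays away from $Z$, the right-hand side is controlled by $Ah$. An *$(\Omega,K)$-seed* for $s$ is a vector $w\in U(\Omega)$, admissible at every $j\neq0$, with $|w_0|=1$ and $\|w\|_\infty\le K$.

Fix $0<\delta\le1/2$ and put $M=\lceil\delta N\rceil$. The Fejér window

$$
\phi_j=\prod_{l=1}^d\left(\frac{\sin(\pi Mj_l/N)}{M\sin(\pi j_l/N)}\right)^2
$$

lies in $U(Q(\delta))$. By Parseval's identity and $|\sin(\pi j_l/N)|\ge2|j_l|/N$, it satisfies

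$$
0\le\phi_j\le\phi_0=1,\qquad \sum_j\phi_j=(N/M)^d\le\delta^{-d},\qquad \phi_j\le\tfrac14\ \text{ for }|j|\ge1/\delta. \tag{3}
$$

The next lemma supplies two multipliers. One erases a distant shell at no cost in size. The other erases all nearby shells at an exponential cost.

**Lemma 3.1.**

*(i) For each integer $1\le m\le N/2$ there is $f^m\in U(Q(3/(2m)))$ with $0\le f^m\le1$, $f^m_0=1$, and $f^m_j=0$ for $|j|=m$.*

*(ii) For each integer $1\le L\le\delta N/2$ there is $g^L\in U(Q(\delta))$ with $0\le g^L\le(2e/\delta)^{4dL}$, $g^L_0=1$, and $g^L_j=0$ for $1\le|j|\le L$.*

**Proof.** For positive $\alpha\in N^{-1}\mathbb Z$ with $\alpha m\notin\mathbb Z$, consider the $N$-periodic function

$$
c_{\alpha,m}(t)=\left(\frac{\cos2\pi\alpha t-\cos2\pi\alpha m}{1-\cos2\pi\alpha m}\right)^2 .
$$

It equals 1 at $t=0$, vanishes at $t=\pm m$, and has frequencies of modulus at most $2\alpha$.

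For (i), choose $\alpha\in[1/(4m),3/(4m)]$. This is possible because the interval has length at least $1/N$. Then $\cos2\pi\alpha m\le0$, so $c_{\alpha,m}\le1$. Set $f^m_j=\prod_lc_{\alpha,m}(j_l)$. If $|j|=m$, some coordinate of $j$ equals $\pm m$, and hence $f^m_j=0$.

For (ii), take $\alpha=N^{-1}\lfloor\delta N/(2L)\rfloor\in[\delta/(4L),\delta/(2L)]$ and set $g^L_j=\prod_l\prod_{m=1}^Lc_{\alpha,m}(j_l)$. The frequencies in each coordinate have modulus at most $2L\alpha\le\delta$. Since $\alpha m\le1/4$, we have $1-\cos2\pi\alpha m\ge8\alpha^2m^2$. Therefore

$$
\prod_{m=1}^Lc_{\alpha,m}\le\prod_{m=1}^L(2\alpha m)^{-4}\le\left(\frac{(2L/\delta)^L}{L!}\right)^4\le(2e/\delta)^{4L}. \qquad\square
$$

We now pass from positive probability to high probability. We use McDiarmid's inequality [11]: if a function $D$ of independent variables changes by at most $c_m$ when the $m$th variable is changed, then each of the events $\pm(D-\mathbb ED)\ge t$, $t\ge0$, has probability at most $\exp(-2t^2/\sum c_m^2)$.

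**Lemma 3.2.** *Suppose that $s$ has an $(\Omega,K)$-seed with probability at least $p_*>0$. Let $L$ be an integer with $1/\delta\le L\le\delta N/2$. With probability at least $1-p_*^{-1}e^{-\delta^2L}$, there are $w^+,w^-\in U(\Omega+Q(5\delta))$, admissible at every $j\ne0$, such that*

$$
w^\pm_0=\pm1,\qquad |w_j^\pm|\le K(2e/\delta)^{4dL}\phi_j\quad\text{for all }j. \tag{4}
$$

**Proof.** For two patterns $s,s'$, let $\mathcal M(s,s')$ be the set of integers $m>L$ such that $s$ and $s'$ differ somewhere on the shell $|j|=m$. Define

$$
D(s)=\min\Big\{\sum_{m\in\mathcal M(s,s')}\frac1m:\ s'\text{ has an }(\Omega,K)\text{-seed}\Big\}.
$$

This is a function of the restrictions of $s$ to the shells with $m>L$, which are independent. Changing the whole $m$th shell changes $D$ by at most $1/m$, and $\sum_{m>L}m^{-2}\le1/L$. With $\bar D=\mathbb ED$, McDiarmid's inequality gives

$$
p_*\le\Pr(D=0)\le e^{-2L\bar D^2},\qquad \Pr(D\ge\delta)\le e^{-2L(\delta-\bar D)_+^2}.
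$$

Since $\bar D^2+(\delta-\bar D)_+^2\ge\delta^2/2$, multiplying these bounds yields $\Pr(D\ge\delta)\le p_*^{-1}e^{-\delta^2L}$.

Suppose that $D(s)<\delta$. Let $s'$ attain the minimum, let $w'$ be a seed for $s'$, and form the entrywise products

$$
w=w'\,g^L\,\phi\prod_{m\in\mathcal M(s,s')}f^m,\qquad \tilde w=(1-2\phi)\,w .
$$

The vector $w$ vanishes for $1\le|j|\le L$ and on every other shell where $s$ and $s'$ differ. At the remaining pixels it is a nonnegative multiple of $w'$. Hence it is admissible for $s$ at every $j\ne0$. By (3), $1-2\phi_j>0$ for $|j|>L$, so the same holds for $\tilde w$.

The multipliers enlarge the spectrum by at most $3\delta+\frac32D(s)<5\delta$ in each coordinate. Finally, $\tilde w_0=-w_0=-w_0'$ and $|1-2\phi_j|\le1$. Thus $w$ and $\tilde w$, in one order or the other, satisfy (4). □

## 4. Stability analysis

To cover images with only one kind of saturated pixel, define

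$$
\nu=\sup\{\operatorname{meas}W:\ W\subset\mathbb T^d\text{ open},\ \overline{W-W}\cap Z=\emptyset\}.
$$

Throughout this section we assume (S) and one of the following conditions:

- **(a)** $\min(p_0,p_1)>\zeta$;
- **(b)** $\max(p_0,p_1)>1-\nu$;
- **(c)** $\zeta=0$, $\hat a(0)\ne0$ and $\max(p_0,p_1)>0$.

Let $Z_t=Z+Q(t)$, and set

$$
\Omega_\delta=\mathbb T^d\setminus Z_{6\delta},\qquad V=U(Z_{6\delta})=U(\Omega_\delta)^\perp .
$$

Placing a cube of side $1/N$ around each point of $Z_{6\delta}\cap\Gamma$ shows that $\dim V\le n\operatorname{meas}Z_{7\delta}$ for $N\ge1/\delta$. Since $Z$ is compact, for any $\zeta'>\zeta$ we have

$$
\dim V\le\zeta'n\qquad\text{for all small }\delta\text{ and all }N\ge1/\delta. \tag{5}
$$

We first show that no element of $V$ comes close to matching the pattern. In case (a) this is a form of Cover's counting argument [12].

**Lemma 4.1.** *There are $\delta\in(0,1/2]$ and $\gamma\in(0,1)$ such that, with probability tending to one as $N\to\infty$, every $v\in V$ satisfies*

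$$
\#\{j: s_j\ne0,\ s_jv_j\le0\}\ge\gamma n. \tag{6}
$$

**Proof.** The family of sets $\{j:v_j>0\}$, $v\in V$, has VC dimension at most $\dim V$. Indeed, on any larger set of pixels there is a relation $\sum c_jv_j=0$, valid on $V$, with some $c_j>0$. No $v\in V$ is then positive exactly where $c_j>0$. By Sauer's lemma [13], the family has at most $\sum_{k\le\dim V}\binom mk$ traces on a set of $m$ pixels. We also use $\sum_{k\le tm}\binom mk\le2^{mH(t)}$ for $t\le1/2$, where $H$ is the binary entropy.

Assume (a), and let $p=\min(p_0,p_1)$. Resetting entries of $s$ to zero only decreases the count in (6). By independent thinning we may therefore suppose that $p_0=p_1=p$. Choose $\zeta<\zeta'<p'<p$ and take $\delta$ as in (5).

With probability tending to one, the support $S$ of $s$ has size $m\ge2p'n$. Given $S$, the black pixels form a uniformly distributed subset of $S$. If (6) fails for some $v$, this subset differs from $S\cap\{j:v_j>0\}$ in fewer than $\gamma n$ places. For $\gamma<p'$, the conditional probability that this occurs for some $v$ is at most

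$$
2^{-m\,[\,1-H(\zeta'/(2p'))-H(\gamma/(2p'))\,]}.
$$

The bracket is positive for small $\gamma$, which proves the claim.

In cases (b) and (c) we may suppose by symmetry that $p_0\ge p_1$. Choose an open set $W$ with $\overline{W-W}\cap Z=\emptyset$ and a number $0<\nu'<\operatorname{meas}W$. In case (b) we can require $\nu'>1-p_0$. In case (c) a small ball serves as $W$. For small $\delta$ we have $W-W\subset\Omega_\delta$, and for large $N$ we have $\#(W\cap\Gamma)>\nu'n$. We claim that

$$
\#\{j:v_j\le0\}\ge\nu'n\qquad\text{for every }v\in V. \tag{7}
$$

Otherwise some nonzero complex vector $g$ with spectrum in $W$ vanishes wherever $v_j\le0$. Then $\sum_j|g_j|^2v_j>0$, although $|g|^2\in U(\Omega_\delta)=V^\perp$. This proves (7).

In case (b), put $2\gamma=\nu'-(1-p_0)$. With probability tending to one, at most $(1-p_0+\gamma)n$ pixels are not black, and (6) follows from (7).

In case (c), put $\gamma=p_0\nu'/2$. By Chernoff's bound, a fixed set as in (7) contains fewer than $\gamma n$ black pixels with probability at most $e^{-p_0\nu'n/8}$. There are at most $2^{nH(\zeta')}$ such sets. Since $\zeta=0$, we can take $\zeta'$ so small that $H(\zeta')<p_0\nu'/8$, and a union bound finishes the proof. □

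We fix these values of $\delta$ and $\gamma$. Duality converts (6) into seeds.

**Lemma 4.2.** *For large $N$, the pattern has an $(\Omega_\delta,2/\gamma)$-seed with probability at least $\gamma/4$.*

**Proof.** Suppose that (6) holds for all $v\in V$, and let $S$ be the support of $s$. By linear programming duality,

$$
\max\Big\{\sum_{j\in S}t_j:\ t\in[0,1]^S,\ \sum_{j\in S}t_js_jv_j=0\ \ \forall v\in V\Big\}
=\min_{v\in V}\sum_{j\in S}(1-s_jv_j)_+\ge\gamma n .
$$

For an optimal $t$, put $w_j=s_jt_j$ on $S$ and $w_j=0$ elsewhere. Then $w\in U(\Omega_\delta)$ is admissible everywhere, $\|w\|_\infty\le1$, and $\|w\|_1\ge\gamma n$. Hence $|w_i|\ge\gamma/2$ for at least $\gamma n/2$ pixels $i$. For each of them, $w/|w_i|$ is a seed with the origin moved to $i$.

For large $N$ the event of Lemma 4.1 has probability at least $1/2$. The expected number of pixels that have a seed is then at least $\gamma n/4$. Translation invariance gives the claim. □

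We can now prove the main result.

**Theorem 4.1.** *Let $a\in\ell^1(\mathbb Z^d)$ be real, and assume (S) and one of (a), (b), (c). There are $C,c>0$, $\beta\in(0,2)$ and $N_0$, depending only on $a,d,p_0,p_1$, such that the following hold for $N\ge N_0$.*

*(i) For every $T\ge1$,*

$$
\mathbb E\ \sup_{h\in\mathcal K(s)}\frac1n\,\#\Big\{i:|h_i|>T\frac{\|Ah\|}{\sqrt n}\Big\}\le CT^{-\beta}+Ce^{-cN}.
$$

*(ii) For every $0<\eta\le1$,*

$$
\mathbb E\,\omega(\eta)^2\le C\eta^\beta+Ce^{-cN}.
$$

*(iii) With probability at least $1-1/n$, every $h\in\mathcal K(s)$ satisfies $\|h\|\le n^C\|Ah\|$.*

**Proof.** The set $\Omega=\Omega_\delta+Q(5\delta)$ is at distance at least $\delta$ from $Z$, so $|\hat a|\ge\tau$ on $\Omega$ for some $\tau>0$. Given $h$, let $z$ be its orthogonal projection onto $U(\Omega)$, and put $u_i=\sum_j\phi_{j-i}|z_j|$. By (3) and Young's inequality,

$$
\|u\|\le\delta^{-d}\|z\|\le\delta^{-d}\tau^{-1}\|Ah\|. \tag{8}
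$$

Call a pixel $i$ *$t$-good* if $|h_i|\le tu_i$ for every $h\in\mathcal K(s)$. This property depends only on $s$.

Let $t_L=(2/\gamma)(2e/\delta)^{4dL}$. If the vectors $w^\pm$ of Lemma 3.2 exist, then (2) and (4) give

$$
\pm h_0\le(w^\pm)^Th=(w^\pm)^Tz\le t_Lu_0 .
$$

By Lemmas 3.2 and 4.2 and translation invariance, each pixel fails to be $t_L$-good with probability at most $(4/\gamma)e^{-\delta^2L}$, for every integer $L\in[1/\delta,\delta N/2]$. Given $t\ge1$, take the largest such $L$ with $t_L\le t$. Either $t<t_{L+1}$ or $L+1>\delta N/2$. In both cases,

$$
\Pr(i\text{ is not }t\text{-good})\le Ct^{-\theta}+Ce^{-cN},\qquad \theta=\frac{\delta^2}{4d\log(2e/\delta)}. \tag{9}
$$

If no such $L$ exists, then $t$ is bounded by a constant and (9) holds after increasing $C$.

By (8), the sum of $h_i^2$ over the $t$-good pixels is at most $Ct^2\|Ah\|^2$. Hence at most $Cnt^2/T^2$ of them have $|h_i|>T\|Ah\|/\sqrt n$. The left-hand side of (i) is therefore at most

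$$
C\,(t^2T^{-2}+t^{-\theta}+e^{-cN}).
$$

Taking $t=T^{2/(2+\theta)}$ proves (i) with $\beta=2\theta/(2+\theta)$.

For (ii), use $|h_i|\le1$ at the pixels that are not good. This gives $\mathbb E\,\omega(\eta)^2\le C(t^2\eta^2+t^{-\theta}+e^{-cN})$, and we take $t=\eta^{-2/(2+\theta)}$.

For (iii), take $t=n^{3/\theta}$. By (9) and a union bound, all pixels are $t$-good with probability at least $1-1/n$ when $N$ is large. Now apply (8). □

By Lemma 2.1 and part (i), a solution of (1) has error at most $3T\eta$ outside an expected fraction $CT^{-\beta}+Ce^{-cN}$ of the pixels. By part (iii), with probability at least $1-1/n$ the true image is the only solution when $\eta=\lambda=0$.

Part (iii) also bears on the reduced Newton method of [1]. When $\eta=\lambda=0$, its matrix at $x^\circ$ is $(A^TA)_{\mathcal I\mathcal I}$, where $\mathcal I=\{j:s_j=0\}$. Vectors supported on $\mathcal I$ lie in $\mathcal K(s)$, so the smallest eigenvalue of this matrix is at least $n^{-2C}$. The interlacing argument used in [1] gives only the lower bound zero when $A$ is singular.

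As an example, take incoherent imaging through an open pupil $W\subset(-1/4,1/4)^d$, so that

$$
\hat a(\xi)=\frac{\operatorname{meas}(W\cap(W+\xi))}{\operatorname{meas}W}.
$$

The kernel is summable by Parseval's identity. We have $\zeta=1-\operatorname{meas}(W-W)$ and $\nu\ge\operatorname{meas}W$. For a circular pupil sampled at the Nyquist rate, (a) asks for more than $1-\pi/4\approx21.5\%$ black pixels and as many white ones. Condition (b) covers random star fields whose density of nonblack pixels is below the area of the pupil.

## 5. Sharpness of the threshold

To show failure below the threshold, we compare random inequality constraints with random equality constraints. The comparison rests on the classical valuation property of support functions [14].

**Lemma 5.1.** *Let $X\subset\mathbb R^\Lambda$ be compact and convex with $0\in X$, and let $g\in\mathbb R^\Lambda$. Let $J$ contain each pixel independently with probability $p=\max(p_0,p_1)$. Then for every real $t$,*

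$$
\Pr\Big(\max_{h\in X\cap\mathcal K(s)}g^Th\le t\Big)\le\Pr\Big(\max_{h\in X,\ h_J=0}g^Th\le t\Big).
$$

**Proof.** We replace the constraints one pixel at a time. Fix a pixel $j$ and condition on the constraints at all other pixels. Let $\Phi_+$, $\Phi_-$, $\Phi_0$ and $\Phi$ be the maxima under $h_j\ge0$, $h_j\le0$, $h_j=0$ and no constraint on $h_j$, respectively.

Clearly $\max(\Phi_+,\Phi_-)=\Phi$ and $\min(\Phi_+,\Phi_-)\ge\Phi_0$. The segment joining maximizers for $\Phi_+$ and $\Phi_-$ meets the hyperplane $h_j=0$. Hence $\min(\Phi_+,\Phi_-)=\Phi_0$.

If $\Phi_0=\Phi$, the constraint at $j$ has no effect. Otherwise the random inequality lowers the maximum from $\Phi$ to $\Phi_0$ with probability $p_0$ or $p_1$, and leaves it unchanged in the other cases. The random equality lowers it with probability $p$. So each replacement makes the maximum stochastically no larger. □

**Lemma 5.2.** *Let $E\subset\mathbb R^\Lambda$ be a subspace of dimension $k\ge1$, and let $g$ be uniform on $[-1,1]^\Lambda$. Then*

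$$
\Pr\Big(\max_{h\in E,\ \|h\|_\infty\le1}g^Th\le\frac{k^2}{e^3n}\Big)\le e^{-k}.
$$

**Proof.** By duality the maximum equals $\min_{y\in E^\perp}\|g-y\|_1$. This minimum is attained at a vertex of the arrangement $\{y_j=g_j\}$ in $E^\perp$. Thus there is a set $I$ of $k$ pixels such that the minimizer is the unique $y\in E^\perp$ agreeing with $g$ outside $I$.

Fix a set $I$ for which this interpolation problem is uniquely solvable, and condition on $g$ outside $I$. Then $y$ is fixed and $g_I$ is uniform, so $\Pr(\|g_I-y_I\|_1\le t)\le t^k/k!$. Summing over $I$ gives the bound

$$
\binom nk\frac{t^k}{k!}\le\Big(\frac{e^2nt}{k^2}\Big)^k .
$$

Take $t=k^2/(e^3n)$. □

**Theorem 5.1.** *Let $a\in\ell^1(\mathbb Z^d)$ be real, and assume (S) with $p=\max(p_0,p_1)<\zeta$. Suppose that all unsaturated values lie in $[\rho,1-\rho]$, where $0<\rho\le1/2$. Then for every $\eta>0$,*

$$
\lim_{N\to\infty}\Pr\Big(\omega(\eta)\ge\frac{\rho(\zeta-p)^2}{21}\Big)=1 .
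$$

**Proof.** Let $V_\eta=U(\{|\hat a|<\eta\})$. The set $\{|\hat a|<\eta\}$ is open and contains $Z$, so $\dim V_\eta\ge(\zeta-o(1))n$. Put

$$
X=\{h\in V_\eta:\|h\|_\infty\le\rho\}.
$$

If $h\in X\cap\mathcal K(s)$, then $x^\circ+h$ is feasible and $\|Ah\|\le\eta\sqrt n$. Hence $\omega(\eta)\ge\|h\|/\sqrt n$.

Since $e^3<21$, we can choose $0<\varepsilon<\zeta-p$ with $\varepsilon^2/e^3\ge(\zeta-p)^2/21$. Let $J$ be as in Lemma 5.1. With probability tending to one, the subspace $\{h\in V_\eta:h_J=0\}$ has dimension at least $\varepsilon n$.

Let $g$ be uniform on $[-1,1]^\Lambda$ and independent of $s$ and $J$. Apply Lemma 5.2 conditionally on $J$, and then Lemma 5.1 conditionally on $g$. With probability tending to one, some $h\in X\cap\mathcal K(s)$ has $g^Th\ge\rho\varepsilon^2n/e^3$. Since $g^Th\le\sqrt n\|h\|$, the result follows. □

**Remark 5.1.** In general, Theorem 4.1(ii) fails with $\beta=2$. Suppose that $\hat a(\xi)=0$ for $f<|\xi_1|\le1/2$, where $0<f<1/2$. Suppose also that $p_0+p_1<1$ and that the gray values lie in $[\rho,1-\rho]$.

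Fix $L$ and divide the rows into disjoint runs of $L+1$ pixels. On every run with no saturated pixel, place the vector $\rho(-1)^t2^{-L}\binom Lt$, $0\le t\le L$. Its Fourier transform has modulus $\rho|\sin\pi\xi_1|^L$, and its norm is at least $\rho/\sqrt{L+1}$. The resulting feasible error $h$ therefore satisfies

$$
\|Ah\|\le\kappa_L\|h\|,\qquad\kappa_L=\|a\|_1\sqrt{L+1}\,\sin^L(\pi f).
$$

Also $\|h\|\ge c_L\sqrt n$, for some $c_L>0$, with probability tending to one. Scaling $h$ down gives $\omega(\eta)\ge\eta/\kappa_L$ for $\eta\le c_L\kappa_L$. Since $\kappa_L\to0$, no bound with $\beta=2$ is possible.

## 6. Blurs of finite support and the projection method

For out-of-focus and motion blurs the exponent 2 can be reached up to logarithms. Suppose that $a$ is supported in $\{|k|\le k_0\}$, with $k_0\ge1$, and that $\sum_ka_k=1$. We can weaken (S) so as to allow black patches of bounded size.

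**(S′)** Each pixel is black with probability at least $p>0$. For some fixed integer $R\geq1$, these events are independent on every set of pixels with mutual distances at least $R$.

White pixels can be treated in the same way. Define

$$
\mu(\tau)=\int_{\mathbb T^d}\frac{\tau^2}{|\hat a(\xi)|^2+\tau^2}\,d\xi .
$$

A nonzero trigonometric polynomial satisfies $\operatorname{meas}\{|\hat a|\le t\}\le Ct^c$ for all $t>0$ and some $C,c>0$; see [15]. Splitting the integral at $|\hat a|=\sqrt\tau$ gives a $\vartheta>0$ such that

$$
\mu(\tau)\le C\tau^\vartheta,\qquad0<\tau\le1. \tag{10}
$$

The following local estimate adapts Talagrand's argument for sampling subspaces of $L_1$ [16]. It uses the contraction inequality [17, Theorem 4.12]. This states that, for independent random signs $\epsilon_j$, 1-Lipschitz functions $\varphi_j$ with $\varphi_j(0)=0$, a bounded set $\mathcal F$ and $u>0$,

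$$
\mathbb E\exp\Big(u\sup_{f\in\mathcal F}\Big|\sum_j\epsilon_j\varphi_j(f_j)\Big|\Big)\le\mathbb E\exp\Big(2u\sup_{f\in\mathcal F}\Big|\sum_j\epsilon_jf_j\Big|\Big). \tag{11}
$$

**Lemma 6.1.** *Assume (S′). Let $0<\tau\le1$, let $L\ge k_0$ be an integer, let $N\ge5L$, and fix a pixel $i$. With probability at least $1-CL^d\exp(-c\tau^{-\vartheta})$, every $f$ that is supported in $\{j:|j-i|<L\}$ and nonnegative at the black pixels satisfies*

$$
\|f\|_1\le\frac2\tau\|Af\|_1. \tag{12}
$$

**Proof.** Both $f$ and $Af$ are supported in the cube $|j-i|<2L$. We may therefore regard them as sequences on $\mathbb Z^d$, and $A$ as convolution on $\mathbb Z^d$. Let $\mathcal F$ be the set of all $f$ supported in $|j-i|<L$ with $\|f\|_1+\|Af\|_1/\tau\le1$. Let $\chi_j$ be the indicator that $j$ is black, and put $f_j^-=\max(-f_j,0)$.

Split the cube $|j-i|<L$ into $R^d$ residue classes modulo $R$. For one class $J$, put

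$$
D_J=\sup_{f\in\mathcal F}\Big|\sum_{j\in J}(\mathbb E\chi_j-\chi_j)f_j^-\Big| .
$$

The $\chi_j$ with $j\in J$ are independent. Symmetrize with an independent copy $\chi'$, and apply (11) with $\varphi_j(t)=|\chi_j-\chi_j'|\,t^-$. This gives

$$
\mathbb Ee^{uD_J}\le\mathbb E\exp\big(2u\sup_{f\in\mathcal F}|\epsilon^Tf|\big),
$$

where $\epsilon$ has independent signs on $J$ and vanishes elsewhere.

Set $\Psi=\tau^2(A^TA+\tau^2I)^{-1}$ and $Y=\tau A(A^TA+\tau^2I)^{-1}$. Then $I=\Psi+A^TY/\tau$, so

$$
\epsilon^Tf=(\Psi\epsilon)^Tf+(Y\epsilon)^TAf/\tau .
$$

For $f\in\mathcal F$, this is bounded in modulus by the largest of the numbers $|(\Psi\epsilon)_j|$ and $|(Y\epsilon)_j|$ with $|j-i|<2L$. The squared moduli of the symbols of $\Psi$ and $Y$ add up to $\tau^2/(|\hat a|^2+\tau^2)$. Each of these at most $2(4L)^d$ numbers is therefore the modulus of a weighted sum of independent signs with variance at most $\mu(\tau)$. It follows that

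$$
\mathbb Ee^{uD_J}\le4(4L)^de^{2u^2\mu(\tau)},\qquad\Pr(D_J>t)\le4(4L)^de^{-t^2/(8\mu(\tau))}.
$$

By (10), with the stated probability $D_J\le p/(8R^d)$ for all classes $J$.

On this event, let $f$ be as in the statement. Then $\chi_jf_j^-=0$ for all $j$, and so

$$
p\sum_jf_j^-\le\frac p8\big(\|f\|_1+\|Af\|_1/\tau\big).
$$

Since $\sum_ka_k=1$, we have $\sum_jf_j=\sum_j(Af)_j$. Hence

$$
\|f\|_1=2\sum_jf_j^-+\sum_j(Af)_j\le\frac14\|f\|_1+\frac5{4\tau}\|Af\|_1,
$$

which implies (12). □

Next we join the local estimates together.

**Theorem 6.1.** *Let $a$ have finite support and sum one, and assume (S′). There is a constant $C$, depending only on $a,d,p,R$, with the following properties.*

*(i) If $0<\eta\le1/3$ and $N\ge C\log^C(1/\eta)$, then*

$$
\mathbb E\,\omega(\eta)^2\le C\eta^2\log^C(1/\eta).
$$

*(ii) If $N\ge C$, then with probability at least $1-1/n$ every $h\in\mathcal K(s)$ satisfies $\|h\|\le C(\log n)^C\|Ah\|$.*

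**Proof.** Let $0<\tau\le1$, put $L=\lceil8\cdot4^dk_0\|a\|_1/\tau\rceil$, and suppose that $N\ge5L$. Let $n_b$ be the number of pixels at which the conclusion of Lemma 6.1 fails. Absorbing the factor $L^d$ into the exponential, we have

$$
\mathbb En_b\le Cn\exp(-c\tau^{-\vartheta}). \tag{13}
$$

Let $\psi_j=(1-|j|/L)_+$. For $h\in\mathcal K(s)$, put

$$
m_i=\sum_j\psi_{j-i}|h_j|,\qquad\tilde m_i=\sum_{|j-i|<2L}|h_j| .
$$

The cube $|j|<2L$ is covered by $4^d$ translates of the cube $|j|\le L/2$, on which $\psi\ge1/2$. Hence $\|\tilde m\|\le2\cdot4^d\|m\|$.

Fix $i$ and let $f_j=\psi_{j-i}h_j$. Then

$$
(Af)_j=\psi_{j-i}(Ah)_j+\sum_ka_k(\psi_{j-k-i}-\psi_{j-i})h_{j-k}.
$$

The differences of $\psi$ are at most $k_0/L$ in modulus, and they vanish unless $|j-k-i|<2L$. Where (12) holds, we obtain

$$
m_i\le\frac2\tau\sum_j\psi_{j-i}|(Ah)_j|+\frac{2k_0\|a\|_1}{\tau L}\,\tilde m_i .
$$

At the other pixels, $m_i\le(2L)^d\|h\|_\infty$. Take Euclidean norms in $i$. By the choice of $L$, the terms $\tilde m_i$ contribute at most $\|m\|/2$. Since $|h_i|\le m_i$, we conclude that

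$$
\|h\|\le\|m\|\le2(2L)^d\Big(\frac2\tau\|Ah\|+\|h\|_\infty\sqrt{n_b}\Big). \tag{14}
$$

For (i), take $\tau^{-\vartheta}$ to be a large constant multiple of $\log(1/\eta)$. Then (13) gives $\mathbb En_b\le C\eta^2n$, and (14) gives the claim. For (ii), take $\tau^{-\vartheta}$ to be a large multiple of $\log n$, so that $\Pr(n_b>0)\le1/n$. □

Finally, we turn to the projection method. Let $P$ denote the projection onto $[0,1]^\Lambda$. The next result covers unconstrained Tikhonov regularization with any deterministic choice of $\lambda$ and $B$, as well as every other linear filter.

**Theorem 6.2.** *Let $a\in\ell^1(\mathbb Z^d)$ be real. Let the pixels of $x^\circ$ be independent, equal to 0 with probability $p_0$, equal to 1 with probability $p_1$, and otherwise uniform on $[1/4,3/4]$, where $p_0+p_1<1$. Let $r$ be standard Gaussian and independent of $x^\circ$. There is $c>0$, depending only on $p_0+p_1$, such that for every $\eta>0$ and all deterministic matrices $F_N$,*

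$$
\liminf_{N\to\infty}\frac1n\,\mathbb E\|P(F_Nb)-x^\circ\|^2\ge c\,\mu(\eta).
$$

*We always have $\mu(\eta)\ge\zeta$. If $a$ is even, has finite support and sum one, and satisfies $a_k=a_0$ for some $k\ne0$, then $\mu(\eta)\ge c'\eta$ for small $\eta$, where $c'>0$ depends on $a$.*

**Proof.** Fix a pixel $i$ and condition on $s_i=0$. The entries of $x^\circ$ remain independent, lie in $[0,1]$, and have variances at least $\sigma^2=(1-p_0-p_1)/48$. Let $v^T$ be the $i$th row of $F_N$, and let $\mathbf e_i$ be the $i$th unit vector. The error before projection is

$$
y=(A^Tv-\mathbf e_i)^Tx^\circ+\eta v^Tr .
$$

Minimizing over $v$ gives

$$
\mathbb Ey^2\ge\sigma^2\big(\|A^Tv-\mathbf e_i\|^2+\eta^2\|v\|^2\big)\ge\sigma^2\mu_N,\qquad\mu_N=\eta^2\big((A^TA+\eta^2I)^{-1}\big)_{ii}.
$$

Here $\mu_N\le1$ is a Riemann sum for $\mu(\eta)$.

Apart from its mean, $y$ is a sum of independent centered variables, each with fourth moment at most $\sigma^{-2}$ times its squared variance. Hence $\mathbb Ey^4\le C(\mathbb Ey^2)^2$. By the Paley–Zygmund inequality, $y^2\ge\sigma^2\mu_N/2$ with probability at least $c$.

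After projection the error has modulus at least $\min(|y|,1/4)$, and $\sigma^2\mu_N/2<1/16$. Multiplying by $\Pr(s_i=0)$, averaging over $i$, and letting $N\to\infty$ proves the first claim. The bound $\mu(\eta)\ge\zeta$ is immediate.

Under the last hypotheses, $\hat a$ is real and Lipschitz, $\hat a(0)=1$, and

$$
\int_{\mathbb T^d}\hat a(\xi)(1-\cos2\pi k\cdot\xi)\,d\xi=a_0-a_k=0 .
$$

So $\hat a(\xi_0)<0$ for some $\xi_0$. For every $\xi$ in a small ball about the origin, the function $t\mapsto\hat a(\xi+t\xi_0)$ changes sign on $[0,1]$. For small $\eta$, its modulus is at most $\eta$ on a set of length at least $c\eta$. Integrating over the ball gives $\operatorname{meas}\{|\hat a|\le\eta\}\ge c\eta$, and $\mu(\eta)$ is at least half this measure. □

The out-of-focus blur of radius 3 used in [1] satisfies the last hypotheses, as does a centered uniform motion blur. To compare the two methods, take the model of Theorem 6.2 with $p_0>0$, and let $x^*$ solve (1) with $\lambda=0$. Then $\|A(x^*-x^\circ)\|\le2\eta\|r\|$. By convexity, $\omega(t\eta)\le t\omega(\eta)$ for $t\ge1$, so $\mathbb E\|x^*-x^\circ\|^2\le5n\,\mathbb E\,\omega(\eta)^2$. For small $\eta$ and all sufficiently large $N$, Theorems 6.1 and 6.2 give

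$$
\frac1n\mathbb E\|x^*-x^\circ\|^2\le C\eta^2\log^C(1/\eta),\qquad
\frac1n\mathbb E\|P(F_Nb)-x^\circ\|^2\ge c\,\eta .
$$

Thus, as $N\to\infty$ and then $\eta\to0$, the constrained solution asymptotically attains at least twice the peak signal-to-noise ratio, in decibels, of the best projected linear filter.

## 7. Conclusion

For independent saturation with equal black and white probabilities, we have located the threshold at which the bounds in (1) make deblurring stable on large images. It equals the fraction of frequencies that the blur removes, for every summable kernel and in every dimension. Failure below it is proved when the gray values stay away from the bounds. For normalized blurs of finite support, any positive density of random black pixels makes the error nearly proportional to the noise. For out-of-focus blur, in the model of Theorem 6.2, projection of a linear estimate cannot match this rate.

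Three limitations remain. When $p_0\ne p_1$ and $\zeta$ lies between them, we have only the sufficient conditions (b) and (c). The exponent $\beta$ and the powers of the logarithms have not been optimized. Finally, the random models describe scattered saturated pixels or patches, and they do not cover a single large object on a black background.
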